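\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{Planning without Contraction:\\ The Query Complexity of Average-Reward Control on General State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planning on arbitrary state spaces, when the planner can sample from a reference measure and evaluate rewards and transition densities. The classical random-grid method uses order $\varepsilon^{-4}$ evaluations to reach accuracy $\varepsilon$, and its analysis rests on discounting or on a finite horizon. We determine the query complexity of the undiscounted, average-reward problem. Suppose that the transition laws have R\'enyi divergence of order $\alpha\in(1,2]$ at most $\ln C$ from the reference measure, and that the optimal bias has span at most $B$. For any fixed number of actions, we show that estimating the optimal gain takes $\widetilde\Theta\big(C^2(B/\varepsilon)^{\alpha/(\alpha-1)}\big)$ queries, where the lower bound requires $B\ge\log_2C$. Under a chi-square bound this is $\widetilde\Theta(C^2B^2/\varepsilon^2)$. We assume neither smoothness nor mixing. The same exponent of $1/\varepsilon$ is attained for Lipschitz nonlinear integral equations that are neither contractive nor monotone, which gives near-optimal policies for average-reward problems and zero-sum stochastic games. Our bounds count queries. The algorithms enumerate $\exp(\tO(C))$ candidates and are not computationally efficient.
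\end{abstract}

\section{Introduction}
\label{sec:intro}

Many control problems, in inventory management, equipment replacement and queueing for example, run indefinitely and are judged by their long-run average reward. Their states are often continuous and high-dimensional. Even when a model is available, a planner can inspect only a small part of it, and a basic question is how small this part can be.

For deterministic planners the answer is exponential in the dimension~\cite{chow}. Rust~\cite{rust} showed that randomization can remove this dependence. His method draws a random grid of about $\varepsilon^{-2}$ states, evaluates the transition density between every two of them, and solves the resulting finite problem. It therefore makes about $\varepsilon^{-4}$ evaluations, whereas a single integral needs only $\varepsilon^{-2}$. The exponent $4$ persists in recent work on weighted meshes~\cite{bsz}.

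These guarantees concern discounted or finite-horizon problems, and they deteriorate as the horizon grows. In the average-reward problem the Bellman operator is not a contraction, and this obstructs the natural way of improving the exponent. Multilevel Monte Carlo~\cite{heinrich,giles} can make a single Bellman update cheap. However, the number of updates now grows polynomially in $1/\varepsilon$, so drawing new samples for each one is too expensive. Reusing the samples is delicate, because multilevel estimators are not monotone and the iterates can overfit them.

We show that logarithmically many updates are enough. A planner that was told a few bits about its current error, at a few random states, could halve that error with one update. Nobody supplies these bits, but the planner can try all their possible values, and importance sampling lets every trial use the same queries. This produces a list that contains an accurate solution. The planner then eliminates inaccurate members of the list, again with shared queries.

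\subsection{Main Contributions}

Let $A$ be the number of actions, let $\ln C$ bound the order-$\alpha$ R\'enyi divergence of the transition laws from the reference measure, and let $B$ bound the span of the optimal bias. Write $q=\alpha/(\alpha-1)\ge2$ and $M=\min\{A,C\}$. We make three contributions.

{\bf $(i)$ (Fixed Points without Contraction):} We consider equations $f(x)=\varphi(x,Pf(x,\cdot))$, where $P$ is an integral operator and $\varphi$ has an arbitrary Lipschitz constant. If a bounded solution exists, we find a function with residual $O(\eta)$ using a number of queries that scales as $\eta^{-q}$, up to logarithms (Theorem~\ref{thm:general}). For $\alpha=2$ this is the Monte Carlo rate of a single integral. It yields $\varepsilon$-optimal policies for average-reward MDPs and zero-sum games (Corollary~\ref{cor:policy}).

{\bf $(ii)$ (A Horizon-Free Upper Bound):} We estimate the optimal gain to accuracy $\varepsilon$ with $\tO(MAC^2(B/\varepsilon)^q)$ queries (Theorem~\ref{thm:upper}). Reading a full random grid of the required accuracy would cost $\tO(AC^2(B/\varepsilon)^{2q})$. The same bound holds for the normalized value of a discounted problem, uniformly in the discount factor (Corollary~\ref{cor:disc}).

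{\bf $(iii)$ (A Matching Lower Bound):} Every algorithm needs $\Omega(AC^2(B/\varepsilon)^q)$ queries (Theorem~\ref{thm:lower}). Hence the complexity is determined, up to logarithms and jointly in the remaining parameters, whenever $A$ or $C$ is bounded.

\section{Related Work}
\label{sec:rwork}

Planning from density evaluations goes back to Chow and Tsitsiklis~\cite{chow} and Rust~\cite{rust}. Random grids were developed further for online planning~\cite{szepesvari}, for optimal stopping~\cite{broadie}, and recently in the form of sampled graphs~\cite{gss}. For horizon $H$, Belomestny, Schoenmakers and Zorina~\cite{bsz} prove a bound of order $H^9/\varepsilon^4$, assuming Lipschitz densities that are bounded above and below. Unlike ours, these methods are computationally efficient, and some of them allow continuous actions. Bray~\cite{bray} shows that Rust's assumptions are restrictive in high dimension. In our setting this restriction appears as the dependence on $C$, which we prove to be unavoidable.

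With a simulator in place of densities, sparse sampling has a cost exponential in the horizon~\cite{kearns}. Multilevel schemes reach nearly the Monte Carlo rate for nested expectations of fixed depth~\cite{syed}. For discounted problems they have polynomial cost, with an exponent that depends on the contraction factor~\cite{beck,meunier}. For average-reward MDPs with $S$ states and a simulator, the optimal sample size is $\widetilde\Theta(SAB/\varepsilon^2)$~\cite{zurek}. We are not aware of a comparable result for average reward on general state spaces.

Our proofs use several existing ideas. Clipped importance sampling is classical~\cite{ionides}. Sen et al.~\cite{sen17,sen18} tie the clipping level to a divergence, so that one sample evaluates many conditional distributions, and Papini et al.~\cite{papini} analyze clipping under R\'enyi bounds. Lemma~\ref{lem:clip} is a version of these results. Telescoping across accuracies is due to Heinrich and Giles~\cite{heinrich,giles}, and recentering at an earlier iterate is the basis of variance-reduced value iteration~\cite{sidford}. Our list is a randomized counterpart of the principle that smoothing maps have finite-dimensional invariant sets, whose elements can be identified from finitely many point values~\cite{mallet,foias}. Our adaptive elimination rule combines the classical gain bounds of~\cite{odoni} with the reweighting used in collaborative learning~\cite{blum,chen,nguyen}.

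\section{Problem Setting and Definitions}
\label{sec:defs}

The state space is a probability space $(\mathcal X,\mu)$, and the action set is $[A]$. A pair $z=(x,a)$ has reward $r(z)\in[0,1]$, and its next state has density $p(\cdot\mid z)$ with respect to $\mu$. All functions are jointly measurable. We write $Pf(z)=\int p(y\mid z)f(y)\,\mu(dy)$. The norm $\|\cdot\|_q$ is that of $L^q(\mu)$, and $\|\cdot\|_\infty$ is the pointwise supremum.

{\bf Queries:} A query draws a state from $\mu$, evaluates $r(z)$, or evaluates $p(y\mid z)$. Computation is free, as is usual in information-based complexity. The parameters in the assumptions below are known to the planner.

{\bf Objective:} The gain of a policy is $\liminf_{T}T^{-1}\EE\sum_{t<T}r(x_t,a_t)$. We want to estimate the optimal gain $\rho^*$ to within $\varepsilon\in(0,1)$, with probability at least $1-\delta$, where $\delta\in(0,1/2)$.

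\subsection{Divergence and Span Conditions}

\begin{assumption}
\label{as:div}
For some $\alpha\in(1,2]$ and $C\ge1$, we have $\int p(y\mid z)^\alpha\mu(dy)\le C^{\alpha-1}$ for every $z$.
\end{assumption}

For $\alpha=2$, this says that the chi-square divergences from $\mu$ are at most $C-1$. We will use the identity $(q-1)(\alpha-1)=1$ and H\"older's inequality in the form
\begin{equation}
\label{eq:holder}
|Pu(z)|\le C^{1/q}\|u\|_q .
\end{equation}

\begin{assumption}
\label{as:span}
For some $B\ge1$, there are $\rho^*\in\mathbb R$ and $h:\mathcal X\to[0,B]$ such that $\rho^*+h(x)=\max_a\{r(x,a)+Ph(x,a)\}$ for every $x$.
\end{assumption}

Summing this equation along a trajectory shows that $\rho^*$ is the optimal gain from every state. In particular $\rho^*\in[0,1]$.

\subsection{General Fixed-Point Problems}

Fix an integer $L\ge1$ and put $\eta=2^{-L}$.

\begin{definition}
\label{def:fp}
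A \emph{fixed-point problem} consists of a kernel $p\ge0$ that satisfies Assumption~\ref{as:div} and $P\one\le2$, a finite label set $G$, and maps $\varphi_g:\mathcal X\times\mathbb R^A\to\mathbb R$ for $g\in G$. Each $\varphi_g(x,\cdot)$ is $\kappa$-Lipschitz in the maximum norm, with $\kappa\ge1$, and has absolute value at most $3$ on $[0,2]^A$. Revealing all the maps $\varphi_g(x,\cdot)$ at one state costs $A$ queries. Put $\Phi_gf(x)=\varphi_g(x,Pf(x,\cdot))$. An \emph{$\eta$-solution} is a pair $(g^*,f^*)$ with $f^*:\mathcal X\to[0,1]$ and $\|\Phi_{g^*}f^*-f^*\|_\infty\le\eta$.
\end{definition}

An MDP gives such a problem, with $\kappa=1$, through
\begin{equation}
\label{eq:mdp}
G=\{0,\eta,2\eta,\dots,1\},\qquad \varphi_g(x,u)=\max_a\Big\{\frac{r(x,a)-g}{B}+u_a\Big\}.
\end{equation}
The label nearest to $\rho^*$, together with $f^*=h/B$, is an $\eta$-solution.

{\bf Conventions:} The notation $\tO$ hides factors that depend only on $q$, and powers of the logarithms of all parameters. Let $\Lambda=2AC\kappa|G|/(\eta\delta)$, and set
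\[
\ell=\lceil c_q\ln\Lambda\rceil,\qquad \beta=e^{-\ell/2}.
\]
All sample sizes, numbers of rounds and numbers of estimator calls below are bounded by a fixed polynomial in $\Lambda$ and $\ell$, which depends only on $q$. We say that an event holds \emph{with high probability} if it fails with probability at most $\beta$ times such a polynomial. We take the constant $c_q$ large enough that these failure probabilities sum to at most $\delta$, and that
\begin{equation}
\label{eq:beta}
(C\beta)^{1/q}\le\eta/\kappa,\qquad 2A(L+2)e^{-\ell}\le\beta\le1/2 .
\end{equation}

\section{A Meta-Algorithm}
\label{sec:algo}

We represent a function by a sequence of approximations, of which the coarser ones are cheaper to evaluate.

\begin{definition}
A \emph{ladder} is a sequence $f_0,\dots,f_L:\mathcal X\to[0,1]$ with $f_0=0$ and $\|f_k-f_{k-1}\|_\infty\le3\cdot2^{-k}$. A \emph{candidate} $c$ consists of a label $g_c\in G$ and a ladder $f^c$. Its \emph{residual} is $e_c=\Phi_{g_c}f^c_L-f^c_L$.
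\end{definition}

Algorithm~\ref{alg:meta} builds a list of candidates and then tests them. Its components are defined in Section~\ref{sec:est}.

\begin{algorithm}[h]
\caption{List and Eliminate}
\label{alg:meta}
\begin{algorithmic}[1]
\State Let $\cL$ contain one candidate for each label, with the zero ladder.
\For{$s=0,\dots,L-1$}
\State Draw a new mesh and new probes from $\mu$.
\State Replace each candidate by its hinted updates~\eqref{eq:update}, one for every possible hint.
\EndFor
\State Repeatedly choose a state and an accuracy, run the residual estimator there, and discard the candidates whose estimated residual is too large.
\end{algorithmic}
\end{algorithm}

We use two rules in the last step. \emph{Uniform elimination} (Appendix~\ref{app:uniform}) draws the test states from $\mu$. It applies to every fixed-point problem and certifies a small residual in $L^q(\mu)$. Converting this into a guarantee on the gain costs an extra factor $C$, because an optimal policy may stay in a region of measure $1/C$.

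\emph{Adaptive elimination} (Algorithm~\ref{alg:adaptive} in Appendix~\ref{app:adaptive}) removes this factor for MDPs. It keeps weights on state-action pairs, raises the weights of pairs that lead to states with large residuals, and draws test states from the weighted transition laws. If a label is well below $\rho^*$, then all candidates with that label have large residuals under one and the same distribution. The weights therefore need to compete with only one target.

\section{Estimators}
\label{sec:est}

{\bf Clipped Estimator:} Let $y_1,y_2,\dots$ be independent draws from $\mu$. For $\theta>0$, put $\tau(\theta)=C(2/\theta)^{q-1}$ and $n(\theta)=\lceil4C\ell(2/\theta)^q\rceil$, and define
\begin{equation}
\label{eq:clip}
\widehat P_\theta f(z)=\frac1{n(\theta)}\sum_{i\le n(\theta)}\min\{p(y_i\mid z),\tau(\theta)\}\,f(y_i).
\end{equation}
Its error is at most $\theta\|f\|_\infty$ with high probability (Lemma~\ref{lem:clip}). The values $f(y_i)$ serve every $z$, and the densities $p(y_i\mid z)$ serve every $f$.

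{\bf Hinted Update:} Put
\[
\theta_0=\frac1{6\kappa},\qquad \theta_{l,k}=\frac{2^{k-l}}{3\kappa L},\qquad R_s=2^{-s}+6\eta .
\]
Stage $s$ uses two independent samples from $\mu$, the \emph{mesh} $(y_i)$ and the \emph{probes} $(y'_i)_{i\le n(\theta_0)}$. A \emph{hint} is a vector $b$ of length $n(\theta_0)$ whose entries are integer multiples of $\theta_0R_s$ in $[-R_s,R_s]$. Given a candidate $(g,f)$ and a hint $b$, define for $l=1,\dots,L$
\begin{align}
J_b(z)&=\frac1{n(\theta_0)}\sum_{i\le n(\theta_0)}\min\{p(y'_i\mid z),\tau(\theta_0)\}\,b_i,\nonumber\\
t_l(x)&=\varphi_g\Big(x,\ J_b(x,\cdot)+\sum_{k=1}^L\widehat P_{\theta_{l,k}}(f_k-f_{k-1})(x,\cdot)\Big),\label{eq:update}
\end{align}
where the estimators $\widehat P$ use the mesh. The new candidate has label $g$ and ladder $f'$. Here $f'_0=0$, and $f'_l(x)$ is the projection of $t_l(x)$ onto
\[
[0,1]\cap\big[f'_{l-1}(x)-3\cdot2^{-l},\ f'_{l-1}(x)+3\cdot2^{-l}\big].
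\]

{\bf Intuition:} The sum in~\eqref{eq:update} estimates $Pf_L$. Fine levels are expensive, but their increments are small, so they are needed at few mesh points. The correct hint records the error $f^*-f_L$ at the probes, and then $J_b$ estimates $P(f^*-f_L)$ to constant relative accuracy. The update thus approximates $\Phi_gf^*$, and its error is halved whatever the Lipschitz constant of $\Phi_g$.

{\bf Residual Estimator:} The inputs are a state $x$ and a level $k\in\{0,\dots,L\}$. Each call uses new randomness. Put $\theta=2^{-k}/(5\kappa)$ and $k'=\min\{L,\lceil\log_2(3/\theta)\rceil\}$. We first estimate $Pf^c_{k'}(x,a)$, for all $c$ and $a$, in one of two ways.
\begin{itemize}
\item If $C\le A$, draw a new mesh and use $\sum_{i=1}^{k'}\widehat P_{\theta2^i/(3L)}(f^c_i-f^c_{i-1})(x,a)$.
\item If $A<C$, treat each action separately. Draw $n(\theta)$ states, and let $P'$ be the finite measure on them defined by~\eqref{eq:clip}. For each $i\le k'$, average $f^c_i-f^c_{i-1}$ over $\lceil162\,\ell L^24^{-i}/\theta^2\rceil$ draws from the normalization of $P'$. Add these averages and multiply by the mass of $P'$. If that mass is zero, return zero.
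\end{itemize}
The estimate of $e_c(x)$ is obtained by applying $\varphi_{g_c}(x,\cdot)$ to these values and subtracting $f^c_{k'}(x)$.

\section{Theoretical Results}
\label{sec:results}

Recall that $q=\alpha/(\alpha-1)$ and $M=\min\{A,C\}$. We begin with general equations.

\begin{theorem}
\label{thm:general}
Consider a fixed-point problem that has an $\eta$-solution. Algorithm~\ref{alg:meta} with uniform elimination makes $\tO(\kappa^{2q}MAC^2\eta^{-q})$ queries. With probability at least $1-\delta$, it returns a label $g$ and a function $f:\mathcal X\to[0,1]$ with
\[
\|\Phi_gf-f\|_q\le30\kappa\eta .
\]
Evaluating $f$ at a further state takes $\tO(\kappa^qAC\eta^{-q})$ queries.
\end{theorem}

\begin{corollary}
\label{cor:policy}
Under Assumptions~\ref{as:div} and~\ref{as:span}, $\tO(MAC^3(B/\varepsilon)^q)$ queries suffice to produce, with probability at least $1-\delta$, a randomized stationary policy with gain at least $\rho^*-\varepsilon$ from every state. Each decision of this policy takes $\tO(MAC(B/\varepsilon)^q)$ queries.

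The same bounds give $\varepsilon$-optimal strategies for both players of a zero-sum stochastic game with $A$ action pairs, if Assumption~\ref{as:span} holds with the value of the matrix game in place of the maximum.
\end{corollary}

Both statements are proved in Appendix~\ref{app:uniform}. Our main upper bound, proved in Appendix~\ref{app:adaptive}, saves a factor $C$ for the optimal gain.

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{as:div} and~\ref{as:span}, there is an algorithm that makes
\[
\tO\big(MAC^2(B/\varepsilon)^q\big)
\]
queries and returns $\hat\rho$ with $|\hat\rho-\rho^*|\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}
\label{cor:disc}
Consider an MDP that satisfies Assumption~\ref{as:div}, with discount factor $\gamma<1$ and optimal value $V^*$. If $\sup V^*-\inf V^*\le B$, where $B\ge1$, then the bound of Theorem~\ref{thm:upper} holds for estimating $(1-\gamma)V^*(x_0)$ to within $\varepsilon$ at any given state $x_0$.
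\end{corollary}

The next result is proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $A\ge2$, $C\ge2^{q+2}$, $B\ge\log_2C$ and $\varepsilon\le1/48$. Suppose that an algorithm estimates $\rho^*$ to within $\varepsilon$, with probability at least $2/3$, on every MDP that satisfies Assumptions~\ref{as:div} and~\ref{as:span}. Then its worst-case number of queries is at least
\[
c'_q\,AC^2(B/\varepsilon)^q,
\]
where $c'_q>0$ depends only on $q$. The same holds for estimating $(1-\gamma)V^*(x_0)$ with $\gamma=1-1/B$.
\end{theorem}

For example, take $\alpha=2$ and a fixed number of actions. In the range of Theorem~\ref{thm:lower}, estimating the unnormalized value $V^*(x_0)$ to within $\varepsilon$ has query complexity $\widetilde\Theta\big(C^2(1-\gamma)^{-4}\varepsilon^{-2}\big)$.

\begin{remark}
The results have three limitations. First, the list has $\exp(\tO(C))$ members when $\kappa=1$. The running time is therefore exponential in $C$, and quasi-polynomial in $B/\varepsilon$ for fixed $C$. Second, a gap of $\min\{A,C\}$ remains when both parameters grow, and our bound for policies has a further factor $C$. Third, densities bounded by $C$ satisfy Assumption~\ref{as:div} with $\alpha=2$, so the rate $\varepsilon^{-2}$ applies to them, but we do not claim that $B^2$ is optimal for this smaller class.
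\end{remark}

\subsection*{Conclusion}

For a fixed number of actions, we determined how many density evaluations are needed to estimate the optimal gain of an MDP on a general state space. The answer depends on a divergence and on the span of the bias, and it involves no discount factor, mixing time or dimension. The main question left open is whether the same query bound can be reached in polynomial time for average reward.

\appendix

\section{Clipped Estimator}
\label{app:clip}

\begin{lemma}
\label{lem:clip}
Fix $z$, a bounded function $f$ and $\theta>0$. With probability at least $1-2e^{-\ell}$,
\[
|\widehat P_\theta f(z)-Pf(z)|\le\theta\|f\|_\infty .
\]
With probability at least $1-e^{-\ell}$, the average of $\min\{p(y_i\mid z),\tau(\theta)\}^\alpha$ over $i\le n(\theta)$ is at most $3C^{\alpha-1}$.
\end{lemma}

\begin{proof}
Assume that $\|f\|_\infty=1$, and let $w=p(y\mid z)$ with $y\sim\mu$. For every $\tau>0$, Assumption~\ref{as:div} gives
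\begin{equation}
\label{eq:tail}
\EE(w-\tau)_+\le(C/\tau)^{\alpha-1},\qquad \EE\min\{w,\tau\}^2\le\tau\,(C/\tau)^{\alpha-1}.
\end{equation}
Take $\tau=\tau(\theta)$, $n=n(\theta)$ and $t=\theta/2$. Then $(C/\tau)^{\alpha-1}=t$ and $nt/\tau\ge4\ell$. The bias is at most $t$. The summands have variance at most $\tau t$ and lie within $2\tau$ of their mean. By Bernstein's inequality, a deviation larger than $t$ has probability at most
\[
2\exp\Big(-\frac{nt^2}{2\tau t+4\tau t/3}\Big)\le2e^{-\ell}.
\]
For the second claim, the variables $Y_i=(\min\{w_i,\tau\}/\tau)^\alpha$ lie in $[0,1]$ and have mean at most $t/\tau$. Since $\EE e^{Y_i}\le e^{(e-1)t/\tau}$, their sum exceeds $3nt/\tau$ with probability at most $e^{-(4-e)nt/\tau}\le e^{-\ell}$. Finally, $\tau^{\alpha}\cdot t/\tau=C^{\alpha-1}$.
\end{proof}

\section{The Candidate List}
\label{app:list}

Let $\cL$ be the list after the last stage of Algorithm~\ref{alg:meta}, and put $d=\ln|\cL|$. We first bound its size and cost.

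\begin{lemma}
\label{lem:cost}
We have $d=\tO(\kappa^qC)$, and building $\cL$ takes $\tO(\kappa^{2q}AC^2\eta^{-q})$ queries. Afterwards, for any $x$ and $l$, the values $f^c_1(x),\dots,f^c_l(x)$ for all $c\in\cL$ can be computed together with $Q_l=\tO(\kappa^qAC2^{ql})$ queries.
\end{lemma}

\begin{proof}
Each entry of a hint has at most $13\kappa$ possible values. Hence $d\le\ln|G|+L\,n(\theta_0)\ln(13\kappa)$.

We bound the cost by induction over the stages. The zero ladder needs no queries. In each stage, for every $k$, we evaluate levels $1,\dots,k$ of all current candidates at the first $n(\theta_{L,k})$ mesh points. This costs
\[
\sum_{k=1}^L n(\theta_{L,k})\,Q_k=\sum_{k=1}^L\tO\big(\kappa^qC2^{q(L-k)}\cdot\kappa^qAC2^{qk}\big)=\tO(\kappa^{2q}AC^2\eta^{-q}).
\]
Since $n(\theta_{l,k})\le n(\theta_{L,k})$, all ladder values that appear in~\eqref{eq:update} are now stored. To compute $t_1(x),\dots,t_l(x)$ we need the maps $\varphi_g(x,\cdot)$, and the densities from each $(x,a)$ to the probes and to the first $n(\theta_{l,1})$ mesh points. These queries depend on neither the candidate nor the hint. Their number is $Q_l=A(1+n(\theta_0)+n(\theta_{l,1}))$, which is the same in every stage.
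\end{proof}

Next we show that one sequence of hints leads to an accurate candidate.

\begin{lemma}
\label{lem:good}
Let $(g^*,f^*)$ be an $\eta$-solution. With high probability, some $c^\circ\in\cL$ with label $g^*$ satisfies $|e_{c^\circ}|\le23\kappa\eta$ outside a set of $\mu$-measure at most $\beta$.
\end{lemma}

\begin{proof}
We claim that after $s$ stages some candidate $(g^*,f)$ satisfies $|f_L-f^*|\le R_s$ outside a set of measure at most $\beta$. This holds for $s=0$, because $R_0\ge1$. Suppose that it holds after $s$ stages, and condition on the samples drawn so far.

Let $\Delta=f^*-f_L$. Let $\bar\Delta$ be its projection onto $[-R_s,R_s]$, and let $\tilde\Delta$ be $\bar\Delta$ rounded toward zero to a multiple of $\theta_0R_s$. These functions do not depend on the new samples. Choose the hint $b_i=\tilde\Delta(y'_i)$, so that $J_b$ is the clipped estimator of $P\tilde\Delta$.

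Call $x$ \emph{regular} if all $A(L^2+1)$ clipped estimates used in~\eqref{eq:update} at $x$, for this candidate and hint, satisfy the error bound of Lemma~\ref{lem:clip}. A fixed $x$ is irregular with probability at most $2A(L^2+1)\beta^2$. By Fubini's theorem and Markov's inequality, the irregular set has measure at most $\beta$, except with probability $2A(L^2+1)\beta$.

Let $x$ be regular, and put $t=\varphi_{g^*}(x,(Pf_L+J_b)(x,\cdot))$. For every $l$,
\[
|t_l(x)-t|\le\kappa\sum_{k=1}^L3\cdot2^{-k}\theta_{l,k}=2^{-l}.
\]
Thus $|t_l(x)-t_{l-1}(x)|\le3\cdot2^{-l}$ for $l\ge2$. By induction on $l$, $f'_l(x)$ is simply the projection of $t_l(x)$ onto $[0,1]$. Next, at every pair $(x,a)$,
\begin{align*}
|Pf^*-Pf_L-J_b|&\le|P(\Delta-\bar\Delta)|+|P(\bar\Delta-\tilde\Delta)|+|P\tilde\Delta-J_b|\\
&\le(C\beta)^{1/q}+2\theta_0R_s+\theta_0R_s\ \le\ \frac{\eta+R_s/2}{\kappa}.
\end{align*}
The three terms are bounded by~\eqref{eq:holder}, by $P\one\le2$ and by regularity, respectively. The last step uses~\eqref{eq:beta}. Since $f^*(x)\in[0,1]$, we get
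\[
|f'_L(x)-f^*(x)|\le|t_L(x)-t|+|t-\Phi_{g^*}f^*(x)|+\eta\le3\eta+R_s/2=R_{s+1}.
\]
This proves the claim.

Now $R_L=7\eta$, so the final candidate has $\|P(f_L-f^*)\|_\infty\le14\eta+\eta/\kappa$. Outside its exceptional set, its residual is therefore at most $(14\kappa\eta+\eta)+\eta+7\eta\le23\kappa\eta$ in absolute value.
\end{proof}

\section{Uniform Elimination}
\label{app:uniform}

\begin{lemma}
\label{lem:res}
A call to the residual estimator at $(x,k)$ makes $\tO(\kappa^{2q}MAC2^{qk})$ queries. Fix $c\in\cL$ and condition on everything before the call. With probability at least $1-\beta$, the estimates of $e_c(x)$ and of all $Pf^c_L(x,a)$ have error at most $2^{-k}$.
\end{lemma}

\begin{proof}
Write $f=f^c$. The ladder property gives $\|f_L-f_{k'}\|_\infty\le\theta$. Also $2^{k'}\le6/\theta$.

In the first variant, Lemma~\ref{lem:clip} bounds the error of each term by $\theta/L$. The cost is
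\[
\sum_{i\le k'}n\big(\theta2^i/(3L)\big)(1+A+Q_i)=\tO(\kappa^qAC^2\theta^{-q}).
\]
In the second variant, Lemma~\ref{lem:clip} gives $|P'f_{k'}-Pf_{k'}(x,a)|\le\theta$, and it bounds the mass of $P'$ by $2+\theta\le3$. Given $P'$, Hoeffding's inequality bounds the error of each average by $\theta/(3L)$, except with probability $2e^{-\ell}$. The cost is
\[
\tO\Big(A\,n(\theta)+A\sum_{i\le k'}(1+4^{-i}\theta^{-2})Q_i\Big)=\tO(\kappa^qA^2C\theta^{-q}),
\]
where we used $q\ge2$ and $2^i\le6/\theta$. In both variants, evaluating $f_{k'}(x)$ adds only $Q_{k'}$ queries.

Hence, except with probability $2A(L+2)e^{-\ell}\le\beta$, every $Pf_{k'}(x,a)$ is estimated to within $2\theta$, and so every $Pf_L(x,a)$ is estimated to within $4\theta$. The error in the residual is then at most $4\kappa\theta+\theta\le2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $j=0,\dots,L$, draw $N_j=\lceil2(L+1)(d+\ell)2^{qj}\rceil$ states from $\mu$. At each of them call the residual estimator at level $L-j$, whose accuracy is $2^j\eta$. Discard every candidate whose estimate exceeds $23\kappa\eta+2^j\eta$ in absolute value. Return the label and the last level of any survivor. Lemmas~\ref{lem:cost} and~\ref{lem:res} bound the total cost by $\tO(d\,\kappa^{2q}MAC\eta^{-q})$. We will reduce this cost by a factor $\kappa^q$ at the end of the proof.

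With high probability no test state falls in the exceptional set of $c^\circ$, and no call fails for $c^\circ$. Then $c^\circ$ survives.

For any $c$, let $u_c=(|e_c|-23\kappa\eta)_+$. If $u_c(x)>2^{j+1}\eta$, a test at $x$ at level $L-j$ discards $c$ with probability at least $1/2$. So if $\mu(u_c>2^{j+1}\eta)\ge2^{-qj}/(L+1)$, then $c$ survives with probability at most $e^{-d-\ell}$. By a union bound over $c$ and $j$, with high probability every survivor satisfies the reverse inequality for all $j$. Since $u_c\le4=2^{L+2}\eta$, every survivor has
\begin{equation}
\label{eq:lq}
\|u_c\|_q^q\le(2\eta)^q+\sum_{j=0}^L(2^{j+2}\eta)^q\,\frac{2^{-qj}}{L+1}=(2\eta)^q+(4\eta)^q .
\end{equation}

Finally, use $\lceil N_j/\kappa^q\rceil$ states in place of $N_j$. This number is $\tO(C2^{qj})$, so the cost becomes $\tO(\kappa^{2q}MAC^2\eta^{-q})$. The argument above now applies with the thresholds $\kappa^q2^{-qj}/(L+1)$, and~\eqref{eq:lq} becomes $\|u_c\|_q^q\le(2\eta)^q+(4\kappa\eta)^q$. Hence $\|e_c\|_q\le23\kappa\eta+6\kappa\eta\le30\kappa\eta$. The cost of a further evaluation is $Q_L$.
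\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
Apply Theorem~\ref{thm:general} to~\eqref{eq:mdp}, with the smallest $L$ such that $30BC^{1/q}\eta\le\varepsilon/4$. Let $(g,f)$ be the output and $e$ its residual. By~\eqref{eq:holder}, under any policy and for every $t\ge1$,
\[
B\,\EE|e(x_t)|\le BC^{1/q}\|e\|_q\le\varepsilon/4 .
\]
Every action satisfies $r(x,a)+B\,Pf(x,a)-Bf(x)\le g+B|e(x)|$. Summing along a trajectory, the terms in $f$ telescope, and we obtain $\rho^*\le g+\varepsilon/4$.

At a state $x$, our policy calls the residual estimator at the smallest level $k$ with $2^{-k}\le\varepsilon/(8B)$. It then maximizes the estimate of $r(x,a)+B\,Pf(x,a)$. This loses at most $\varepsilon/4$ against the true maximum if the call succeeds, and at most $B+1$ otherwise. By~\eqref{eq:beta} we have $\beta\le\eta$, so $\beta(B+1)\le\varepsilon/4$. Therefore
\[
\EE\big[r(x,a)+B\,Pf(x,a)-Bf(x)\,\big|\,x\big]\ge g-B|e(x)|-\varepsilon/2 .
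\]
Summing again shows that the gain is at least $g-3\varepsilon/4\ge\rho^*-\varepsilon$.

For games, the value of a matrix is $1$-Lipschitz in the maximum norm, so Theorem~\ref{thm:general} applies. An optimal mixed action for the estimated matrix satisfies the last display against every action of the opponent. Thus the maximizer secures $g-3\varepsilon/4$. Optimal mixed actions for the exact matrices let the minimizer hold the gain to $g+\varepsilon/4$. The argument for the other player is symmetric.
\end{proof}

\section{Adaptive Elimination}
\label{app:adaptive}

In this section $\kappa=1$, the maps $\varphi_g$ are those of~\eqref{eq:mdp}, and $f^*=h/B$. We put $K=4L+47$ and take the smallest $L$ with $KB\eta\le\varepsilon$. Then $\eta^{-q}=\tO((B/\varepsilon)^q)$.

{\bf A finite model:} Draw $S=n(\eta/2)+1$ states $x_1,\dots,x_S$ from $\mu$. For $z=(i,a)\in[S]\times[A]$ and $y\in[S]$, let $r(z)=r(x_i,a)$ and
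\[
w(z,y)=\frac{S}{S-1}\min\{p(x_y\mid x_i,a),\tau(\eta/2)\}\,\one\{y\ne i\},\qquad P^\sharp f(z)=\frac1S\sum_yw(z,y)f(y).
\]
An entry of $w$ costs one query, and we read entries only when they are needed. We identify $f^*$ with its restriction to the sample. Apply Lemma~\ref{lem:clip} conditionally on each $x_i$. With high probability, for all $z=(i,a)$,
\begin{equation}
\label{eq:finite}
|P^\sharp f^*(z)-Pf^*(x_i,a)|\le\frac\eta2,\qquad|P^\sharp\one(z)-1|\le\frac\eta2,\qquad\frac1S\sum_yw(z,y)^\alpha\le\bar C^{\alpha-1},
\end{equation}
where $\bar C=2\cdot3^{q-1}C$. We condition on this event.

Thus $w$ defines a fixed-point problem on $[S]$, with the uniform measure and the constant $\bar C$. If $g^*$ is the label nearest to $\rho^*$, then $(g^*,f^*)$ is an $\eta$-solution. We build $\cL$ for this finite problem, and residuals now refer to $P^\sharp$. Our choice of $c_q$ ensures $\beta<1/S$, so the exceptional set in Lemma~\ref{lem:good} is empty. We condition also on the event that $|e_{c^\circ}|\le23\eta$ everywhere.

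For $j=0,\dots,L$, define
\[
\tau_j=\bar C2^{(q-1)j},\quad\omega_j(z,y)=\min\Big\{\frac{w(z,y)}{\tau_j},1\Big\},\quad\lambda_j=\frac{2^{qj}}{Z},\quad Z=\sum_{i=0}^L2^{qi},
\]
and let $E_{c,j}=\{y:e_c(y)>23\eta+2^{j+1}\eta\}$. For a distribution $\nu$ on pairs, write $\omega_j(\nu,y)=\sum_z\nu(z)\omega_j(z,y)$. The expectation $\EE_{j,y}$ is over $j\sim\lambda$ and an independent uniform $y$. The next lemma gives one distribution that exposes all candidates whose label is too small.

\begin{lemma}
\label{lem:witness}
There is a distribution $\nu^*$ on pairs such that every candidate with $g_c\le\rho^*-KB\eta$ satisfies
\[
\EE_{j,y}\big[\omega_j(\nu^*,y)\,\one\{y\in E_{c,j}\}\big]\ge\frac4{\bar CZ}.
\]
\end{lemma}

\begin{proof}
Let $\pi(i)$ attain the maximum in Assumption~\ref{as:span} at $x_i$. Let $\tilde P$ be $P^\sharp$ with its rows normalized to sum to one. By~\eqref{eq:finite}, $|P^\sharp f-\tilde Pf|\le\eta/2$ for every $f$ with values in $[0,1]$. Let $\xi$ be a stationary distribution of the finite chain $\tilde P$ under $\pi$. Put $\nu^*(i,a)=\xi(i)\one\{a=\pi(i)\}$ and $\bar r=\sum_z\nu^*(z)r(z)$.

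At the pairs $(x_i,\pi(i))$ we have $(r-\rho^*)/B+Pf^*-f^*=0$ and $Pf^*\le\tilde Pf^*+\eta$. Averaging over $\xi$ and using stationarity gives $(\bar r-\rho^*)/B\ge-\eta$. Bounding the maximum in $e_c(i)$ from below by the action $\pi(i)$, and averaging in the same way, gives
\[
\sum_i\xi(i)e_c(i)\ge\frac{\bar r-g_c}{B}-\frac\eta2\ge(K-2)\eta .
\]
Since $e_c\le2^{L+2}\eta$, we have the pointwise bound $e_c\le25\eta+2\eta\sum_{j=0}^L2^j\one_{E_{c,j}}$. Consequently
\[
\sum_j2^j\xi(E_{c,j})\ge(K-27)/2=2L+10 .
\]
The measure $\nu^*P^\sharp$ is at least $\nu^*\tilde P/2=\xi/2$. By~\eqref{eq:tail} and~\eqref{eq:finite}, clipping a row of $w$ at $\tau_j$ removes mass at most $(\bar C/\tau_j)^{\alpha-1}=2^{-j}$. Since $\lambda_j/\tau_j=2^j/(\bar CZ)$, the expectation in the lemma is at least
\[
\frac1{\bar CZ}\sum_{j=0}^L2^j\Big(\frac{\xi(E_{c,j})}2-2^{-j}\Big)\ge\frac{(L+5)-(L+1)}{\bar CZ}.\qedhere
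\]
\end{proof}

A \emph{test} at $(j,y)$ is a new call to the residual estimator at state $y$ and level $L-j$. It \emph{flags} the candidates whose estimate exceeds $23\eta+2^j\eta$. Put
\[
T_0=\bar C^2Z\Big(\ln(AS)+\frac{2(1+d)}{\bar C}\Big).
\]
Since $d=\tO(C)$ and $Z\le2\eta^{-q}$, we have $T_0=\tO(C^2\eta^{-q})$.

\begin{algorithm}[h]
\caption{Adaptive elimination at a threshold $v\in G$}
\label{alg:adaptive}
\begin{algorithmic}[1]
\State Let $\mathcal V=\{c\in\cL:g_c\le v\}$, and let $W(z)=1$ for all pairs $z$.
\For{$\lceil4T_0\rceil$ rounds, or until $\mathcal V$ is empty}
\State Independently draw $j\sim\lambda$, a uniform $y\in[S]$, a uniform $c\in\mathcal V$, and $z\sim\nu$, where $\nu\propto W$.
\State With probability $(\omega_j(z,y)+1/\bar C)/2$, test $(j,y)$ and remove all flagged candidates from $\mathcal V$.
\State Independently, with probability $1/\bar C$, test $(j,y)$. If this test flags $c$, multiply $W(z')$ by $1+\omega_j(z',y)$ for every pair $z'$.
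\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:adaptive}
Algorithm~\ref{alg:adaptive} has the following properties.

$(i)$ If $v\ge g^*$, then with high probability $\mathcal V$ never becomes empty.

$(ii)$ If $v\le\rho^*-KB\eta$, then $\mathcal V$ becomes empty with probability at least $3/4$.

$(iii)$ For every $v$, the expected number of queries is $\tO(MAC^2\eta^{-q})$.
\end{lemma}

\begin{proof}
$(i)$ Initially $c^\circ\in\mathcal V$, and by Lemma~\ref{lem:res} each test flags it with probability at most $\beta$.

For the other parts, condition on the history before round $t$. Let $\chi_t(j,y)$ be the probability that a test at $(j,y)$ flags a uniform member of $\mathcal V$. The expected fraction of $\mathcal V$ removed in this round is
\[
a_t=\tfrac12\,\EE_{j,y}\big[(\omega_j(\nu,y)+1/\bar C)\,\chi_t(j,y)\big].
\]
Removing $k$ of $n$ members removes a fraction $k/n\le\sum_{i=n-k+1}^n1/i$. So the removed fractions sum to at most $1+d$ in every run. Summing over the rounds that are executed,
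\begin{equation}
\label{eq:budget}
\EE\sum_ta_t\le1+d .
\end{equation}

$(ii)$ Consider the potential
\[
\Psi=\ln\sum_zW(z)-\sum_z\nu^*(z)\ln W(z).
\]
It is nonnegative and starts at $\ln(AS)$. Since $u/2\le\ln(1+u)\le u$ on $[0,1]$, a weight update changes it by at most $\omega_j(\nu,y)-\omega_j(\nu^*,y)/2$. If $y\in E_{c,j}$, then a test at $(j,y)$ flags $c$ with probability at least $1/2$. Lemma~\ref{lem:witness} applies to every member of $\mathcal V$, so $\EE_{j,y}[\omega_j(\nu^*,y)\chi_t(j,y)]\ge2/(\bar CZ)$. The expected change of $\Psi$ in round $t$ is therefore at most
\[
\frac1{\bar C}\,\EE_{j,y}\Big[\Big(\omega_j(\nu,y)-\tfrac12\omega_j(\nu^*,y)\Big)\chi_t(j,y)\Big]\le\frac{2a_t}{\bar C}-\frac1{\bar C^2Z}.
\]
Sum over the executed rounds and use~\eqref{eq:budget}. This shows that their expected number is at most $T_0$. By Markov's inequality, all $\lceil4T_0\rceil$ rounds are executed with probability at most $1/4$.

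$(iii)$ Each round reads one entry of $w$ in line 4. For every $z$ and $j$ we have $\EE_y\,\omega_j(z,y)\le2/\tau_j\le2/\bar C$. So, given $j$, a round makes at most $3/\bar C$ tests in expectation. By Lemma~\ref{lem:res}, the expected cost of these tests is
\[
\sum_{j=0}^L\lambda_j\cdot\frac3{\bar C}\cdot\tO\big(MAC2^{q(L-j)}\big)=\tO(MA)
\]
per round, and $\tO(MAC^2\eta^{-q})$ in total. A weight update occurs in round $t$ with probability $\EE_{j,y}[\chi_t]/\bar C\le2a_t$. By~\eqref{eq:budget}, there are at most $2(1+d)=\tO(C)$ updates in expectation. Each reads $AS=\tO(AC\eta^{-q})$ entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Stop a run of Algorithm~\ref{alg:adaptive} if its cost would exceed four times the bound in Lemma~\ref{lem:adaptive}$(iii)$. Under the condition of part $(ii)$, a run still empties $\mathcal V$ with probability at least $1/2$. Make $\ell$ independent runs, and \emph{reject} $v$ if any of them empties $\mathcal V$. With high probability, a rejected threshold satisfies $v<g^*\le\rho^*+\eta/2$, and a threshold that is not rejected satisfies $v>\rho^*-KB\eta$.

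Now perform a binary search over $G\cup\{-\eta\}$, treating $-\eta$ as rejected and $1$ as not rejected. These endpoints satisfy the two inequalities. After at most $L+1$ thresholds we have $\hat\rho$ such that $\hat\rho-\eta$ is rejected and $\hat\rho$ is not. Then
\[
\rho^*-KB\eta<\hat\rho\le\rho^*+3\eta/2,
\]
so $|\hat\rho-\rho^*|\le\varepsilon$. By Lemmas~\ref{lem:cost} and~\ref{lem:adaptive}, the total cost is $\tO(MAC^2\eta^{-q})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Add a copy $x_0'$ of $x_0$ to the state space, and use the reference measure $\mu'=(\mu+\delta_{x_0'})/2$. From every pair, move according to $P$ with probability $\gamma$, and to $x_0'$ otherwise. The $\alpha$-th moments of the new densities are at most
\[
2^{\alpha-1}\big(\gamma^\alpha C^{\alpha-1}+(1-\gamma)^\alpha\big)\le(2C)^{\alpha-1}.
\]
The discounted Bellman equation shows that Assumption~\ref{as:span} holds with $h=V^*-\inf V^*$ and $\rho^*=(1-\gamma)V^*(x_0)$. Each query to the new MDP needs at most one query to the original. Apply Theorem~\ref{thm:upper}.
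\end{proof}

\section{Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct discounted MDPs with $\gamma=1-1/B$ that satisfy Assumption~\ref{as:div} with the constant $C/2$. Their values lie in $[0,B]$. The reduction in the proof of Corollary~\ref{cor:disc} then transfers the lower bound to average reward. The algorithm may query arbitrary points.

{\bf Construction:} Let $m$ be the largest power of two with $m\le2^{-q-2}C$, and put
\[
\zeta=48\varepsilon/B\le1/B,\qquad N=\lfloor2^{-q-2}C\zeta^{-q}\rfloor .
\]
Let $\mu$ be Lebesgue measure on $[0,1]$. Choose disjoint intervals $\mathcal X_0$ and $\mathcal X_1$ of length $1/4$, and split each into $N$ equal cells. Assign a further disjoint interval of length $1/(4m)$ to each node of a complete binary tree with $m$ leaves. The state $x_0$ lies in the root interval. The reward is $1$ on $\mathcal X_1$ and $0$ elsewhere.

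A move to an interval means a move to a uniform point in it. Each of $\mathcal X_0$ and $\mathcal X_1$ moves to itself, and unassigned states move to $\mathcal X_0$. At an internal node, action $1$ moves to the left child and the other actions move to the right child. Each pair $(i,a)$ of a leaf and an action has an index $U_{i,a}\in[N]$. In the \emph{null} MDP, this pair moves to leaf $i$ with probability $1-\zeta$, and to cell $U_{i,a}$ of $\mathcal X_0$ with probability $\zeta$. The \emph{alternative} MDP differs at one special pair, which uses cell $U_{i,a}$ of $\mathcal X_1$ instead. All $\alpha$-th moments are at most
\[
(4m)^{\alpha-1}+(4N\zeta^q)^{\alpha-1}\le2\,(2^{-q}C)^{\alpha-1}=(C/2)^{\alpha-1}.
\]

{\bf Values:} In the null MDP, $V^*(x_0)=0$. In the alternative, repeating the special action at the special leaf has value
\[
\frac{\gamma\zeta B}{1-\gamma+\gamma\zeta}\ge\frac{\zeta B^2}4 .
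\]
The tree has depth at most $\log_2C\le B$, and $\gamma^B\ge1/4$. Hence $(1-\gamma)V^*(x_0)\ge\zeta B/16=3\varepsilon$, and no output is correct for both MDPs.

{\bf Queries:} Choose the indices and the special pair independently and uniformly. Run an algorithm that makes at most $Q$ queries on both MDPs, with the same random bits and the same draws from $\mu$. A density query from leaf $i$ and action $a$ to cell $u$ of $\mathcal X_0$ or $\mathcal X_1$ is a \emph{guess} for $(i,a)$. It is \emph{correct} if $u=U_{i,a}$. The two runs agree until a correct guess is made for the special pair.

Consider the null run. Its answers depend on the indices only through which guesses are correct. If a pair has had at most $N/2$ guesses, all wrong, then the next guess for it is correct with conditional probability at most $2/N$. At most $2Q/N$ pairs receive more than $N/2$ guesses. So the expected number of pairs with a correct guess is at most $4Q/N$. The special pair is independent of the null run, and therefore the runs differ with probability at most $4Q/(NmA)$.

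Both outputs are correct with probability at least $1/3$, and on that event the runs differ. It follows that $Q\ge NmA/12$. Since $m\ge2^{-q-3}C$ and $N\ge2^{-q-3}C\zeta^{-q}$, this proves the theorem.
\end{proof}

\end{document}
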